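# Causal Inference from a Learning Platform: What One Log Reveals About Steerability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an auditor can learn about a platform's influence from a single log of its operation. The platform retrains by stochastic approximation with step sizes $\eta_t$ and never randomizes. The consumer is a nonparametric system with a hidden state that forgets its past. Under stability and rank conditions, the answer depends on the step sizes only through the largest integer $D$ with $\sum_t\eta_t^D=\infty$. For finite $D$ we give a complete invariant: two consumers generate equivalent laws for the log if their invariants agree, and mutually singular laws otherwise. Consequently, the $k$-th derivative of the long-run response is identifiable if and only if $\sum_t\eta_t^k=\infty$. For analytic consumers, the whole long-run response is identifiable if and only if all these sums diverge. One-step effects are never identifiable. For $\eta_t=ct^{-a}$ with $0<a<1$, we estimate every identifiable derivative of the long-run response at the optimal rate $(\sum_{t\le T}\eta_t^k)^{-1/2}$.

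## 1 Introduction

Do a platform's own records show how far it can move its users? Do they still show this when users have moods and habits that nobody records? Which causal questions stay open however long the records run?

Cheng, Hardt and Mendler-Dünner (2023) call the effect of platform actions on user behavior the *steerability of consumption*. They observed that a deterministic platform with memory turns past consumption shocks into variation in its present action, and that this variation can replace an experiment. Their theorems concern a fully observed Markov consumer with additive dynamics and independent shocks, seen in many independent rollouts.

An auditor may have none of this. A platform that serves one model to a whole population produces one history. Unrecorded preferences persist, so they affect both the data that trained today's model and tomorrow's consumption. In general no finite window of history removes this confounding. Adjusting for the entire history leaves no variation in the action.

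We study this situation when the platform *learns*. A learner with step size $\eta$ remembers a shock for about $1/\eta$ rounds, long after the consumer has forgotten it. Its action therefore wanders at distance about $\sqrt\eta$ from its limit, for reasons almost unrelated to the consumer's current state. This is a natural experiment, but it shrinks as learning proceeds. We determine how much it reveals in total.

**Contributions.** Theorem 1 gives a necessary and sufficient condition for one infinite log to distinguish two consumers, whenever some power of the step sizes is summable. Theorem 2 draws the causal consequences. The step sizes fix how many derivatives of the long-run response can be audited, and no admissible schedule reveals the effect of a temporary intervention. In particular, under the Robbins–Monro conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, the log reveals the equilibrium, the first-order long-run response there, and nothing else. Theorem 3 gives estimators and matching lower bounds for derivatives of every order.

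### 1.1 Background

Our long-run response is the distribution map of performative prediction (Perdomo et al., 2020) in its stateful form (Brown et al., 2022; Li and Wai, 2022). Such responses are needed to assess performative power (Hardt et al., 2022). Izzo et al. (2022) and Li et al. (2025) estimate their derivatives by perturbing the deployed model. Like Cheng et al., Mendler-Dünner et al. (2022) give sufficient conditions for identification without perturbation. That feedback can destroy identifiability is classical for linear systems (Gustavsson et al., 1977).

The closest positive results estimate a *slope* from the path of a learning algorithm. Lai and Robbins (1981) did this for scalar stochastic approximation. Christopeit and Massmann (2018) and Mayer (2018) treat linear economic models with adaptive learning. Ni and Huo (2026) regress stochastic gradient steps on iterates. With independent data and $1/2<a<1$, they obtain the minimax rate $T^{-(1-a)/2}$ for covariance estimation. This is also our rate for $k=1$, and we do not claim that exponent as new. To our knowledge, the complete invariant, the thresholds and rates at higher orders, and the general impossibility result for transient effects are new.

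We use several established tools:

- The equivalence criterion of Kakutani (1948), in the predictable form of Kabanov et al. (1977).
- The Poisson equation for stochastic approximation (Benveniste et al., 1990), and weighted averages of rescaled iterates (Pelletier, 1999).
- Forgetting for hidden Markov filters (Douc et al., 2004).
- Delayed instruments (Söderström and Stoica, 1983). Abdulle et al. (2023) use a related device for multiscale diffusions.

## 2 Model

The consumer, who may stand for a whole population, has state $s_t=(x_t,z_t)$. Consumption $x_t$ is recorded and $z_t$ is hidden. They take values in standard Borel spaces with reference probability measures $\lambda_X$ and $\lambda_Z$, and we put $\lambda=\lambda_X\otimes\lambda_Z$. The action $u_t$ lies in a compact convex set $\mathcal U\subset\mathbb R^d$. Given the past,

$$
s_{t+1}\sim p_{u_t}(s_t,s')\,\lambda(ds'),\qquad u_{t+1}=u_t+\eta_tH(u_t,x_{t+1}). \tag{1}
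$$

The platform $(u_1,H,(\eta_t))$ and the measure $\lambda_X$ are fixed. The hidden space, the density $p$ and the law of $s_1$ are unknown. The auditor sees one *log* $(u_t,x_{t+1})_{t\ge1}$.

Call a measurable function *smooth* if it and each of its derivatives in $u$ are bounded uniformly in all arguments.

**Assumption 1 (Forgetful consumer).** The density $p$ is smooth, and $\delta\le p\le1/\delta$ for some $\delta\in(0,1)$.

If the action is frozen at $u$, the consumer then has a unique stationary law $\pi_u$. Let $\mu_u^n$ be the density of $n$ consecutive consumptions in this stationary regime. Let $h(u)=\int H(u,x)\,\pi_u(ds)$ be the mean update.

**Assumption 2 (Learning platform).** The map $H$ is smooth and the updates preserve $\mathcal U$. The steps are positive and nonincreasing, $\eta_t\to0$, and $1/\eta_{t+1}-1/\eta_t\to\zeta<\infty$. For some interior point $u^*$, some $\kappa>\zeta/2$ and some inner product,
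$$\langle u-u^*,h(u)\rangle\le-\kappa|u-u^*|^2\qquad\text{for all }u\in\mathcal U.$$

Thus $h(u^*)=0$, and we call $u^*$ the stable point. The schedules $ct^{-a}$ with $0<a<1$ and $c/\log(t+2)$ have $\zeta=0$. The schedule $c/t$ has $\zeta=1/c$.

**Assumption 3 (Responsive platform).** With $J=\nabla h(u^*)$ and $\Sigma_0=\int H(u^*,x)H(u^*,x)^\top\lambda_X(dx)$, the matrix $[\Sigma_0,J\Sigma_0,\dots,J^{d-1}\Sigma_0]$ has rank $d$.

This plays the role of the rank condition of Cheng et al. It holds, for example, if the updates at $u^*$ are not almost surely confined to a proper subspace. A consumer is *admissible* if Assumptions 1–3 hold.

Fix a smooth scalar outcome $\varphi(u,x)$ such that $\varphi(u,\cdot)$ is not almost everywhere constant for any $u$. The *long-run response* and the *long-run steerability* are
$$m(u)=\int\varphi(u,x)\,\pi_u(ds),\qquad \mathcal S(u,u')=m(u')-m(u).$$
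When $\varphi$ is the platform's loss, $m$ is its performative risk.

A *transient intervention* is a nonconstant action sequence $(\bar u_t)_{t\le0}$ that is constant in the remote past. Its outcome is $\mathbb E[\varphi(\bar u_0,x_1)\mid\mathrm{do}(\bar u)]$, with the consumer stationary before the first change. Comparing $(\dots,u^*,u^*,u)$ with the constant sequence $u^*$ gives the one-step steerability of Cheng et al. at equilibrium.

### 2.1 Running example

A video service tilts its recommendations between two categories by $u_t\in[-1,1]$. It tracks the category watched, $x_t\in\{\pm1\}$, using $H(u,x)=x-u$. The viewer has a hidden taste $z_t\in\{\pm1\}$. Given the past, $x_{t+1}$ and $z_{t+1}$ are independent with means
$$b(u_t)+z_t/4\qquad\text{and}\qquad z_t/2+u_t/4,$$
where $b$ is smooth and $|b|,|b'|\le1/2$. The one-step steerability of $x$ is $b(u')-b(u)$. The long-run response $m(u)=b(u)+u/8$ also counts the change in taste. This viewer is admissible for $\eta_t=t^{-a}$ with $0<a<1$.

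**Plausibility of modeling assumptions.** Model (1) allows hidden confounding, serially correlated shocks, delayed effects and nonadditive responses. It requires a time-homogeneous consumer who forgets at a fixed rate, so it excludes exogenous trends. The density bounds also exclude Gaussian autoregressions. Our theorems therefore do not contain those of Cheng et al. as special cases.

## 3 Identifiability from a single log

One realization separates two hypotheses with certainty exactly when their laws are mutually singular. We call a quantity *identifiable* if any two admissible consumers on which it differs generate mutually singular laws for the log.

We call it *unidentifiable at* a consumer if another admissible consumer has a different value and generates an equivalent law, meaning one with the same null sets. No estimator is then consistent for both. Otherwise a subsequence would converge almost surely to two different limits.

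### 3.1 Key definitions

**Definition 1 (Depth).** The depth of the platform is $D=\sup\{k\in\mathbb N:\sum_t\eta_t^k=\infty\}$.

Assumption 2 gives $1/\eta_t=O(t)$, so $1\le D\le\infty$.

Consider a history $\mathbf x=(\dots,x_{-1},x_0,x_1)$, actions $u_{-L},\dots,u_0$ and a law $\nu$ for $s_{-L}$. The consumer's predictive density for $x_1$ is

$$
\frac{\int\nu(ds_{-L})\prod_{t=-L}^{0}p_{u_t}(s_t,s_{t+1})\,\lambda_Z(dz_{t+1})}{\int\nu(ds_{-L})\prod_{t=-L}^{-1}p_{u_t}(s_t,s_{t+1})\,\lambda_Z(dz_{t+1})}. \tag{2}
$$

Take $\nu=\lambda$ and $u_0=u$. Recover the earlier actions by running the platform backward with a constant step, that is, by solving $u_{t+1}=u_t+\eta H(u_t,x_{t+1})$ for $u_t$. Write $Q^L(\mathbf x;u,\eta)$ for the resulting value of (2). Let $Q^L_{\alpha,j}(\mathbf x)$ be the coefficient of $(u-u^*)^\alpha\eta^j$ in its Taylor expansion at $(u^*,0)$.

**Proposition 1.** For every multi-index $\alpha$ and every $j\ge0$, the coefficient $Q^L_{\alpha,j}$ is well defined. As $L\to\infty$ it converges to a limit $Q_{\alpha,j}$, uniformly and geometrically fast.

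The proof is in Appendix A.2.

**Definition 2 (Fingerprint).** The fingerprint of a consumer consists of $u^*$ and the functions $Q_{\alpha,j}$ whose *weight* $|\alpha|+2j$ is at most $D$. Functions are identified if they agree almost everywhere for the product of copies of $\lambda_X$.

### 3.2 General identifiability result

Our main result and its corollary are proved in Appendix A.3.

**Theorem 1.** Consider two admissible consumers, possibly with different hidden spaces.

1. If their fingerprints differ, the laws of their logs are mutually singular.
2. If their fingerprints agree and $D<\infty$, the laws of their logs are equivalent.

Hence, for $D<\infty$, a quantity is identifiable if and only if it is a function of the fingerprint.

The weights have a simple origin. Since $u_t-u^*$ has size $\sqrt{\eta_t}$, a coefficient of weight $k$ changes the prediction at time $t$ by about $\eta_t^{k/2}$. It therefore contributes information of order $\eta_t^k$.

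Coefficients with $j=0$ describe the response to a frozen action. Those with $j\ge1$ describe the response to the platform's own motion, and have weight at least two. They drop out under the Robbins–Monro conditions.

**Corollary 1.** Suppose $\sum_t\eta_t^2<\infty$. Two admissible consumers generate equivalent laws if and only if they share $u^*$ and, for every $n$, they share $\mu^n_u$ and $\nabla_u\mu_u^n$ at $u=u^*$ almost everywhere. Otherwise the laws are mutually singular.

## 4 Exploiting slowly decaying steps for identifiability of steerability

We now turn to causal effects. The following theorem is proved in Appendix A.4. Call a function *analytic* if it has a bounded extension that is holomorphic in $u$ on a complex neighborhood of $\mathcal U$.

**Theorem 2.**

a) Let $|\alpha|=k\ge1$. If $\sum_t\eta_t^k=\infty$, then $\partial^\alpha m(u^*)$ is identifiable. Otherwise it is unidentifiable at every admissible consumer.

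b) Let $\varphi$ be analytic, restrict attention to consumers with analytic $p$, and let $u\ne u'$ lie in $\mathcal U$. If $D=\infty$, then $\mathcal S(u,u')$ is identifiable. Otherwise it is unidentifiable at every such admissible consumer.

c) For every $D$, the outcome of every transient intervention is unidentifiable at every admissible consumer. This remains true if the auditor is told $\mu^n_u$ for all $n$ and $u$.

| Step size | $D$ | Identifiable features of $m$ |
|---|---|---|
| $ct^{-a}$, $\frac12<a\le1$ | $1$ | value and gradient at $u^*$ |
| $ct^{-a}$, $\frac1{k+1}<a\le\frac1k$ | $k$ | derivatives at $u^*$ up to order $k$ |
| $c/\log(t+2)$ | $\infty$ | all derivatives at $u^*$, and all of $m$ in the analytic case |

Take $\varphi$ to be the loss. The log then always determines whether the platform has settled at a critical point of its performative risk. It determines the Hessian there exactly when the second Robbins–Monro condition fails.

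Part (c) shows that hidden state forces a change of estimand. Each action satisfies a known identity in past actions and consumption. A consumer with hidden memory can react to violations of that identity, and the log contains none. Frozen actions also satisfy the identity, with step size zero, so this construction leaves their effects unchanged.

## 5 Estimation from finite samples

Pairwise singularity does not itself supply an estimator. We construct one when $\eta_t=ct^{-a}$ for large $t$, with $0<a<1$, so that $D=\lfloor1/a\rfloor$.

Two biases must be removed. First, the current action is correlated with the hidden state, so we instrument it with an older action. Second, the consumer trails a moving platform. We absorb this effect by including powers of the step size among the regressors.

Let $\mathcal P=\operatorname{span}\{u^\alpha\eta^j:|\alpha|+2j\le D\}$, let $L=\lceil\log^2T\rceil$, and put $Y_t=\varphi(u_t,x_{t+1})$. Define $\hat m_T\in\mathcal P$ by the linear equations

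$$
\sum_{T/2<t\le T}\psi(u_{t-L},\eta_t)\,\big(Y_t-\hat m_T(u_t,\eta_t)\big)=0\qquad\text{for all }\psi\in\mathcal P. \tag{3}
$$

Define $\hat h_T$ in the same way from the outcomes $(u_{t+1}-u_t)/\eta_t$. Let $\hat u_T$ be the real zero of $\hat h_T(\cdot,0)$ nearest to $u_T$. For $|\alpha|=k\le D$, define $\hat\theta_\alpha$ as follows.

- If $k<1/a$, set $\hat\theta_\alpha=\partial_u^\alpha\hat m_T(\hat u_T,0)$.
- If $k=1/a$, then $\partial_u^\alpha\hat m_T$ is a constant. Average $\partial_u^\alpha\hat m_{2^b}$ over $B/2<b\le B$, where $B=\lfloor\log_2T\rfloor$.

Objects that are not uniquely defined are set to zero. The next theorem is proved in Appendix A.5.

**Theorem 3.** Let $1\le|\alpha|=k\le D$ and $R_T=(\sum_{t\le T}\eta_t^k)^{-1/2}$. For every admissible consumer:

1. $\hat\theta_\alpha-\partial^\alpha m(u^*)=O_P(R_T)$.
2. There is $c_0>0$ such that, for every large $T$, some second admissible consumer has the following property. Under one of the two consumers, any estimator based on $T$ rounds errs by at least $c_0R_T$ with probability at least $1/4$. This holds even if the estimator sees the hidden states.

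Hiding the state therefore costs nothing in rate. The estimator uses only actions, outcomes and step sizes. Its analysis is unchanged if $H$ also reads $z_{t+1}$, so the platform may train on data that the auditor never sees.

## A Proofs

The constants $C$ and $\rho\in(0,1)$ may change between lines. They may depend on the order of a derivative or moment, but not on time or lag indices. Let $\mathcal F_t=\sigma(s_1,\dots,s_t)$. A plain $O(\cdot)$ is a deterministic bound. We write $X_t=O_*(b_t)$ if $\|X_t\|_{L^n}=O(b_t)$ for every $n$. Put
$$v_t=u_t-u^*,\qquad y_t=v_t/\sqrt{\eta_t},\qquad\epsilon_t=\sqrt{\eta_t}+|1/\eta_{t+1}-1/\eta_t-\zeta|.$$
Then $\epsilon_t\to0$ and $\eta_t/\eta_{t+1}=1+\zeta\eta_t+O(\eta_t\epsilon_t)$.

### A.1 Auxiliary results

For smooth $f(u,s)$, define
$$Pf(u,s)=\int f(u,s')p_u(s,s')\,\lambda(ds'),\qquad\Pi f(u)=\int f(u,s)\,\pi_u(ds).$$
Let $\|f\|_{(n)}$ be the largest supremum norm among the $u$-derivatives of $f$ of order at most $n$.

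**Lemma 1.** $\|(P^l-\Pi)f\|_{(n)}\le C\rho^l\|f\|_{(n)}$.

*Proof.* For fixed $u$, the operator $P$ contracts the supremum norm modulo constants by the factor $1-\delta$. Its $u$-derivatives are bounded and annihilate constants. By the product rule, a derivative of $P^lf$ of order at most $n$ is a sum of at most $(l+1)^n$ terms, each with at least $l-n$ undifferentiated factors $P$. Its norm modulo constants is thus at most $C\rho^l\|f\|_{(n)}$. Since $P-I$ and its derivatives annihilate constants, the same bound holds for $\|P^{l+1}f-P^lf\|_{(n)}$. Summing the tail proves the claim. ∎

Hence $\Pi f$ and $\tilde f=\sum_{l\ge0}(P^l-\Pi)f$ are smooth, and $\tilde f-P\tilde f=f-\Pi f$. Put
$$M_f(u,s,s')=\tilde f(u,s')-P\tilde f(u,s),\qquad\Gamma_f(u,s)=\int M_fM_f^\top\,p_u(s,s')\,\lambda(ds').$$
For scalar $f$, if $\Gamma_f(u,s)=0$ for some $s$, then $\tilde f(u,\cdot)$ is almost everywhere constant, and so is $f(u,\cdot)$. Therefore $\Gamma_\varphi>0$ everywhere. Applying this to linear functionals of $H$ and using $h(u^*)=0$ shows that the range of $\Sigma:=\Pi\Gamma_H(u^*)$ contains that of $\Sigma_0$.

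By Assumption 2, the eigenvalues of $A=J+\frac\zeta2I$ have negative real parts. By Assumption 3, the controllability Gramian $V=\int_0^\infty e^{A\tau}\Sigma e^{A^\top\tau}d\tau$ is positive definite. Let $\gamma=N(0,V)$.

**Lemma 2.** $y_t=O_*(1)$.

*Proof.* Put $M_{t+1}=M_H(u_t,s_t,s_{t+1})$, a bounded martingale difference, and $c_t=P\tilde H(u_t,s_t)$. Since $u_{t+1}-u_t=O(\eta_t)$,
$$H(u_t,x_{t+1})=h(u_t)+M_{t+1}+c_t-c_{t+1}+O(\eta_t).$$
So $e_t=v_t+\eta_tc_t$ satisfies

$$e_{t+1}=e_t+\eta_th(u_t)+\eta_tM_{t+1}+O(\eta_t^2). \tag{4}$$

Assumption 2 gives $\langle e_t,h(u_t)\rangle\le-\kappa|e_t|^2+O(\eta_t)$. By Taylor's formula,
$$\mathbb E|e_{t+1}|^{2n}\le(1-2n\kappa\eta_t)\,\mathbb E|e_t|^{2n}+C\eta_t^2\,\mathbb E|e_t|^{2n-2}+C\eta_t^{2n}.$$
Assume inductively that $\mathbb E|e_t|^{2n-2}=O(\eta_t^{n-1})$. Then $E_t=\eta_t^{-n}\mathbb E|e_t|^{2n}$ obeys
$$E_{t+1}\le\big(1-n(2\kappa-\zeta-o(1))\eta_t\big)E_t+C\eta_t,$$
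so it is bounded. Finally, $v_t-e_t=O(\eta_t)$. ∎

Call a sequence $\xi_t$ *negligible* if
$$\eta_t\xi_t=\chi_{t+1}-\chi_t+N_{t+1}+O_*(\eta_t\epsilon_t),$$
where $\chi_t=O_*(1)$ and $N_{t+1}=O_*(\sqrt{\eta_t})$ is a martingale difference. Negligible sequences form a vector space.

**Lemma 3.** Let $\psi$ be a polynomial. Let $f_t=f(s_{t-\ell+1},\dots,s_t)$ with $f$ bounded and $\ell$ fixed, and let $\bar f$ be its stationary mean when the action is frozen at $u^*$. Then $\xi_t=\psi(y_t)f_t-\gamma(\psi)\bar f$ is negligible. In particular, if $k\ge1$ and $\sum_t\eta_t^k=\infty$, then

$$\sum_{t\le T}\eta_t^k\xi_t\Big/\sum_{t\le T}\eta_t^k\to0\quad\text{in }L^2. \tag{5}$$

*Proof.* We first show that $\psi(y_t)(f_t-\bar f)$ is negligible. The frozen chain of windows is uniformly geometrically ergodic, so its Poisson equation for $f$ has a bounded solution. Let $F_t$ be that solution evaluated at the current window. The actual and frozen transitions differ by $O(|v_t|)$ in total variation. Hence
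$$f_t-\bar f=F_t-F_{t+1}+(\text{bounded martingale difference})+O_*(\sqrt{\eta_t}).$$
Multiply by $a_t=\eta_t\psi(y_t)$. Since $a_{t+1}-a_t=O_*(\eta_t^{3/2})$, the product has the required form with $\chi_t=-a_tF_t$.

It remains to treat $\psi(y_t)-\gamma(\psi)$. Let $\mathcal L=(Ay)\cdot\nabla+\frac12\operatorname{tr}(\Sigma\nabla^2)$. On polynomials of bounded degree modulo constants, $\mathcal L$ is block triangular by degree. Its eigenvalues are nonempty sums of eigenvalues of $A$, so it is invertible. As $\gamma$ is invariant for $\mathcal L$, we have $\psi-\gamma(\psi)=\mathcal L\chi$ for a polynomial $\chi$.

By (4), $w_t=e_t/\sqrt{\eta_t}=y_t+O(\sqrt{\eta_t})$ satisfies
$$w_{t+1}-w_t=\sqrt{\eta_t}M_{t+1}+\eta_tAy_t+O_*(\eta_t\epsilon_t).$$
The conditional covariance of $M_{t+1}$ is $\Gamma_H(u^*,s_t)+O(|v_t|)$. Expanding $\chi(w_{t+1})-\chi(w_t)$ to second order therefore shows that
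$$\mathcal L\chi(y_t)+\tfrac12\operatorname{tr}\big[\nabla^2\chi(y_t)(\Gamma_H(u^*,s_t)-\Sigma)\big]$$
is negligible. The second summand is negligible by the first step, so the first is too.

For (5), multiply the decomposition of $\eta_t\xi_t$ by the bounded monotone weights $\eta_t^{k-1}$ and sum. Using summation by parts for the first term, the three terms have $L^2$ norms $O(1)$, $O((\sum\eta_t^k)^{1/2})$ and $o(\sum\eta_t^k)$. ∎

**Lemma 4.** Let two laws of a sequence have one-step conditional densities $g_t$ and $g'_t$ with respect to a probability measure. Assume these are bounded above and below by positive constants, and let $\|\cdot\|$ be the $L^2$ norm for that measure.

1. The Kullback–Leibler divergence over $T$ steps is at most $C\sum_{t\le T}\mathbb E\|g_t-g_t'\|^2$. If this series converges under both laws, they are equivalent.
2. If $\sum_t\|g_t-g'_t\|^2=\infty$ almost surely under the first law, the laws are mutually singular.

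*Proof.* The bound follows from the chain rule and $\mathrm{KL}\le\chi^2$. Bounded divergence makes the likelihood ratios uniformly integrable, which gives absolute continuity.

For part 2, let $\Lambda_T$ be the likelihood ratio of the second law to the first, and let $a_t=\int\sqrt{g_tg_t'}\le1-\|g_t-g_t'\|^2/C$. Under the first law, $\sqrt{\Lambda_T}/\prod_{t\le T}a_t$ is a nonnegative martingale, so it converges. Its denominator tends to zero. Thus $\Lambda_T\to0$ almost surely, which is singularity. ∎

### A.2 Proof of Proposition 1

**Forgetting.** Fix $\mathbf x$ and the actions in (2). Normalize the integrand of the denominator to a probability law. Under it, $s_{-L},z_{-L+1},\dots,z_0$ is a Markov chain. Its transition density is proportional to $p_{u_t}(s_t,(x_{t+1},z))\,\beta_{t+1}(z)$, where $\beta_{t+1}$ is the integral of the later factors. This density does not depend on $\nu$ and is at least $\delta^2\beta_{t+1}(z)/\int\beta_{t+1}\,d\lambda_Z$. Each step therefore contracts total variation by $1-\delta^2$. So changing $\nu$ changes (2) by at most $C\rho^L$.

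**Derivatives.** Allow a separate backward step $\tau_t$ at each $t=-1,\dots,-L$, and write $Q^L(\mathbf x;u,\boldsymbol\tau)$ for the result. Choose $r>0$ so that the ball of radius $3r$ about $u^*$ lies in the interior of $\mathcal U$. Choose $r'>0$ with $2r'\sup|H|\le r$ and $2r'\sup\|\nabla_uH\|\le1/2$. Let
$$\Omega_L=\{|u-u^*|\le r,\ \max_t|\tau_t|\le r'/L\},$$
and let $\Omega_L^+$ be the same set with both radii doubled.

On $\Omega_L^+$, each backward equation has a unique solution in $\mathcal U$ by contraction, and each step moves by at most $r/L$. For a partial derivative $\partial^\beta$ in $(u,\boldsymbol\tau)$, implicit differentiation gives
$$(I+\tau_t\nabla_uH)\,\partial^\beta u_t=\partial^\beta u_{t+1}+(\text{a polynomial in lower derivatives of }u_t\text{ with bounded coefficients}).$$
Since $(1+C/L)^L$ is bounded, induction on $|\beta|$ gives $|\partial^\beta u_t|\le CL^C$. Every factor in (2) is bounded below. So each derivative of the numerator is at most $CL^C$ times the numerator, and likewise for the denominator. Thus $|\partial^\beta Q^L|\le CL^C$.

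**Convergence.** The function $Q^L$ is (2) with $L-1$ in place of $L$ and a different $\nu$. Hence $|Q^L-Q^{L-1}|\le C\rho^L$ on $\Omega_L^+$. Approximating a derivative of order $n$ by a finite difference of mesh $\omega$ gives, on $\Omega_L$,
$$|\partial^\beta(Q^L-Q^{L-1})|\le C(\omega L^C+\omega^{-n}\rho^L).$$
Take $\omega=\rho^{L/(n+1)}$, for which the difference stays in $\Omega_L^+$ when $L$ is large. With a new $\rho$,

$$|\partial^\beta(Q^L-Q^{L-1})|\le C\rho^L\quad\text{on }\Omega_L. \tag{6}$$

A $j$-th derivative in the common step $\eta$ is a sum of $L^j$ such derivatives, so it also obeys (6). This proves the proposition. Summing (6) also shows that each derivative of $Q^L(\mathbf x;u,\eta)$ is bounded on $\Omega_L$ uniformly in $L$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

If the stable points differ, Lemma 2 gives a subsequence of $u_t$ that converges almost surely to different limits under the two laws. The laws are then singular. So assume the stable points agree, and mark the second consumer with primes.

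**Expanding the predictor.** Let $g_t$ be the conditional density of $x_{t+1}$ given $x_2,\dots,x_t$. Put $L_t=\lceil\eta_t^{-1/2}\rceil$. Since $1/\eta_t$ has bounded increments, for large $t$ we have $L_t<t-1$ and $\eta_{t-L_t}\le2\eta_t\le r'/L_t$.

The actions are functions of past consumption, so $g_t$ is (2) for the realized actions and some $\nu$. When $|v_t|\le r$, it is therefore within $C\rho^{L_t}$ of $Q^{L_t}$ evaluated at $u_t$ and the steps $\eta_{t-1},\dots,\eta_{t-L_t}$. By (6), replacing all these steps by $\eta_t$ costs $O(b_t)$, where
$$b_t=\sum_{l\le L_t}l\rho^l(\eta_{t-l}-\eta_t).$$
Monotonicity gives $\sum_t(\eta_{t-l}-\eta_t)\le l\eta_1$. Hence $b_t$ is summable, and so is $b_t^2$. Also, $\rho^{L_t}$ is smaller than every power of $\eta_t$. Taylor's theorem now gives, for every fixed $k$,

$$g_t=\sum_{|\alpha|+2j\le k}Q^{L_t}_{\alpha,j}\,v_t^\alpha\eta_t^j+O\big(b_t+(|v_t|+\sqrt{\eta_t})^{k+1}\big). \tag{7}$$

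The coefficients are evaluated at the recent history. When $|v_t|>r$, (7) holds trivially because all terms are bounded. The same expansion holds for $g_t'$ along the same log.

Put $\Delta_{\alpha,j}=Q'_{\alpha,j}-Q_{\alpha,j}$, and define $\Delta^L_{\alpha,j}$ likewise. If $\Delta_{\alpha,j}=0$ almost everywhere, then $|\Delta^L_{\alpha,j}|\le C\rho^L$ almost everywhere. Finite stretches of consumption have densities, so the exceptional sets may be ignored.

**Equivalence.** Suppose the fingerprints agree and $D<\infty$. By (7) with $k=D$ and Lemma 2,
$$\mathbb E\|g_t-g'_t\|^2\le C(b_t^2+\eta_t^{D+1})$$
under either law. This is summable, so Lemma 4 applies.

**Singularity.** Let $k\le D$ be the least weight at which some $\Delta_{\alpha,j}$ is not almost everywhere zero. For $\ell\le\infty$ put
$$F_\ell(y,\mathbf x)=\int\Big(\sum_{|\alpha|+2j=k}y^\alpha\Delta^\ell_{\alpha,j}(\mathbf x)\Big)^2\lambda_X(dx_1).$$
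Let $\bar F_\ell$ be its mean when $y\sim\gamma$ and, independently, the history follows the first consumer's stationary law frozen at $u^*$. By Proposition 1, $\bar F_\ell\to\bar F_\infty$.

We claim that $\bar F_\infty>0$. Some coefficient of weight $k$ satisfies $|\Delta_{\alpha,j}|>3\varepsilon>0$ on a set of positive product measure. Choose $\ell$ with $\sup|\Delta_{\alpha,j}-\Delta^\ell_{\alpha,j}|\le\varepsilon$. The cylinder $\{|\Delta_{\alpha,j}^\ell|>2\varepsilon\}$ has positive product measure, and $|\Delta_{\alpha,j}|>\varepsilon$ on it. By Assumption 1, it still has positive measure when the history follows the frozen law. The monomials $y^\alpha$ in the sum are distinct and $V$ is positive definite, so they are linearly independent in $L^2(\gamma)$. The claim follows.

Now fix a finite $\ell$. Subtract the two expansions (7) and replace $\Delta^{L_t}$ by $\Delta^\ell$ in the terms of weight $k$. Using $\|f+f'\|^2\ge\frac12\|f\|^2-\|f'\|^2$, we obtain for large $t$
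$$\|g_t-g_t'\|^2+Cb_t^2\ge\eta_t^k\Big[\tfrac12F_\ell(y_t,x_{t-\ell+1},\dots,x_t)-C\rho^{2\ell}(1+|y_t|^2)^k-O_*(\eta_t)\Big],$$
where $C$ does not depend on $\ell$.

By (5), the average of the bracket with weights $\eta_t^{\max(k,1)}$ converges in probability to $\frac12\bar F_\ell-C'\rho^{2\ell}$. This is positive for large $\ell$. These weights have infinite sum and are $O(\eta_t^k)$. So the partial sums of $\|g_t-g'_t\|^2$ diverge in probability and, being monotone, almost surely. Lemma 4 gives singularity. ∎

When $D=1$, the fingerprint contains only coefficients with $j=0$. Corollary 1 therefore follows from the next lemma.

**Lemma 5.** Let two admissible consumers share $u^*$. They share $Q_{\alpha,0}$ for all $|\alpha|\le k$ if and only if, for every $n$, they share the derivatives of $\mu^n_u$ at $u^*$ up to order $k$.

*Proof.* Suppose they share the $Q_{\alpha,0}$, and freeze the action at $u$ near $u^*$. By the uniform derivative bounds in A.2, their predictors given at least $L$ observations differ almost everywhere by $O(|u-u^*|^{k+1}+\rho^L)$.

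Draw $L$ observations from the first consumer, and continue for $L$ more steps with either predictor. The two continuations differ in total variation by at most $CL(|u-u^*|^{k+1}+\rho^L)$. In each, the law of the last $n$ observations is within $C\rho^{L-n}$ of that consumer's stationary law. Taking $L=\lceil\log^2|u-u^*|\rceil$ gives
$$\|\mu_u^n-\mu_u'^{\,n}\|_{L^1}=o(|u-u^*|^k).$$
Lemma 1 applied to $p_u(\cdot,s')$ shows that $\pi_u$ has a smooth density, which is at least $\delta$. So $\mu_u^n$ is smooth, and the derivatives agree.

Conversely, $\mu_u^{L+1}/\mu_u^L$ is (2) with frozen actions and $\nu=\pi_u$. It is within $C\rho^L$ of $Q^L(\cdot\,;u,0)$, and its derivatives are $O(L^C)$. The finite-difference argument for (6) shows that its Taylor coefficients converge to the $Q_{\alpha,0}$. ∎

### A.4 Proof of Theorem 2

**Identifiability in (a) and (b).** Let $k\le D$, and suppose two consumers have laws that are not singular. By Theorem 1 and Lemma 5, they share $u^*$ and the derivatives of $m(u)=\int\varphi(u,x)\mu_u^1(x)\,\lambda_X(dx)$ at $u^*$ up to order $k$. This proves the positive half of (a).

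In the analytic case, $P$ still fixes constants and contracts modulo constants for complex $u$ close to $\mathcal U$. Hence $m$ and $\tilde\varphi$ are analytic. If $D=\infty$, the two responses have the same Taylor series at $u^*$, so they agree on $\mathcal U$.

**Unidentifiability in (a) and (b).** Let $\theta$ be a polynomial with $\theta(u)=O(|u-u^*|^k)$, where $k\ge1$. Keep the initial law and put
$$p'_u(s,s')=p_u(s,s')\big(1+\varepsilon\theta(u)M_\varphi(u,s,s')\big).$$
For small $\varepsilon$, this is a transition density satisfying Assumption 1. Integrating $f-\Pi f=\tilde f-P\tilde f$ against $\pi_u'$ gives $\Pi'f-\Pi f=\Pi'(P'-P)\tilde f$.

For $f=H$, this shows that $h'-h=O(\varepsilon|u-u^*|)$. So for small $\varepsilon$ the new consumer is admissible, with the same $u^*$. For $f=\varphi$, it gives

$$m'(u)-m(u)=\varepsilon\,\theta(u)\,\Pi'\Gamma_\varphi(u),\qquad\Pi'\Gamma_\varphi>0. \tag{8}$$

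The two conditional densities of the full state $s_{t+1}$ differ by $O(\varepsilon|v_t|^k)$. By Lemmas 2 and 4, the divergence of the original law from the new one over $T$ rounds satisfies

$$\mathrm{KL}_T\le C\varepsilon^2\sum_{t\le T}\eta_t^k. \tag{9}$$

By the same lemmas, the laws of the state sequences are equivalent if $k>D$. So are the laws of the logs.

For (a), take $\theta(u)=(u-u^*)^\alpha$. Since $\pi'_{u^*}=\pi_{u^*}$, equation (8) gives

$$\partial^\alpha(m'-m)(u^*)=\varepsilon\,\alpha!\,\Pi\Gamma_\varphi(u^*)\ne0. \tag{10}$$

For (b), assume by symmetry that $u'\ne u^*$, and take $\theta(w)=|w-u^*|^{2D+2}|w-u|^2$. The new consumer is analytic. By (8), it changes $m(u')$ and leaves $m(u)$ unchanged.

**Part (c).** Let the first change in the intervention be $n=\bar u_{-i+1}-\bar u_{-i}\ne0$, where $i\ge1$. Write $\dot u_t=u_{t+1}-u_t$ and $H_t=H(u_t,x_{t+1})$, and define
$$\theta_t=\langle n,\dot u_{t-i}\rangle\,|H_{t-i-1}|^2-\langle n,H_{t-i}\rangle\,\langle\dot u_{t-i-1},H_{t-i-1}\rangle.$$
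We construct a consumer for whom, apart from the first $i+1$ rounds, the density of $s_{t+1}$ given the past states $s$ and the actions is

$$p_{u_t}(s_t,s')\Big(1+\varepsilon\theta_t\big[\varphi(u_t,x')-P\varphi(u_t,s_t)\big]\Big). \tag{11}$$

The quantity $\theta_t$ is a polynomial in the coordinates of $u_t$ and of the pairs $(u_\tau,H_\tau)$ with $t-i-1\le\tau<t$. Let $K$ bound these coordinates. Enlarge the hidden state by finitely many $\pm1$ coins, initially uniform, as follows.

- On the transition from $\tau$ to $\tau+1$, draw one coin for each occurrence of a coordinate of $(u_\tau,H_\tau)$ as a factor in a monomial of a later $\theta_t$. The coins are conditionally independent, and each has mean equal to its coordinate divided by $2K$.
- Carry the coins in a shift register of length $i+1$. At every shift, flip each one independently with probability $1/4$.
- Draw $s_{t+1}$ from (11), with each such factor replaced by its coin times $2K\cdot2^l$, where $l$ is the number of shifts that coin has undergone.

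For small $\varepsilon$, the enlarged transition density is smooth and bounded below. In the joint density of a trajectory, each coin enters at most one factor (11), and it enters linearly. Summing out the coins therefore yields (11). We now evaluate $\theta_t$ in three regimes.

*Frozen actions.* Here $\theta_t=0$. So all $\mu_u^n$ and $h$ are unchanged, and the new consumer is admissible.

*The platform.* Here $\dot u_t=\eta_tH_t$, so
$$\theta_t=(\eta_{t-i}-\eta_{t-i-1})\,\langle n,H_{t-i}\rangle\,|H_{t-i-1}|^2.$$
By monotonicity of the steps, this is bounded by a square-summable sequence. Lemma 4 shows that the laws of the logs are equivalent.

*The intervention.* Here $\theta_t=0$ for $t<0$ and $\theta_0=|n|^2|H_{-i-1}|^2$. So the outcome changes by
$$\varepsilon|n|^2\,\mathbb E\big[|H_{-i-1}|^2\operatorname{Var}(\varphi(\bar u_0,x_1)\mid s_0)\big],$$
computed under the original consumer. The variance is positive by Assumption 1. Moreover, $H(u,\cdot)$ does not vanish almost everywhere for any $u$. If it did, $h(u)=0$ would force $u=u^*$ and then $\Sigma_0=0$, contrary to Assumption 3. The change is therefore nonzero. ∎

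### A.5 Proof of Theorem 3

#### A.5.1 Supporting lemma

The next lemma shows that, once $m$ is corrected by powers of the step size, the residual is almost unpredictable from the distant past.

**Lemma 6.** There are smooth functions $m_0=m,m_1,\dots,m_D$ of $u$ such that $r_t=Y_t-\sum_{j\le D}\eta_t^jm_j(u_t)$ satisfies
$$|\mathbb E[r_t\mid\mathcal F_{t-l}]|\le C(\rho^l+1/t)\qquad\text{for }0\le l\le t/2.$$

*Proof.* Let $P_if=P(\nabla_u^if[H,\dots,H])/i!$, so that $P_0=P$. Since $\eta_\tau^{D+1}=O(1/\tau)$, Taylor's theorem gives

$$\mathbb E[f(u_{\tau+1},s_{\tau+1})\mid\mathcal F_\tau]=\sum_{i\le D}\eta_\tau^iP_if(u_\tau,s_\tau)+O(\|f\|_{(D+1)}/\tau). \tag{12}$$

Define $f_{0,0}=P\varphi-m$, $f_{j,0}=-m_j$ for $j\ge1$, and $f_{j,l+1}=\sum_{i\le j}P_if_{j-i,l}$. We choose the $m_j$ inductively so that $\|f_{j,l}\|_{(n)}$ decays geometrically in $l$ for every $n$.

For $j=0$, this is Lemma 1. For $j\ge1$, the functions $q_l=\sum_{i=1}^jP_if_{j-i,l}$ decay geometrically by induction. Set $m_j=\sum_{l\ge0}\Pi q_l$. Because $P$ fixes functions of $u$ alone,
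$$f_{j,l}=\sum_{l'<l}(P^{l-1-l'}-\Pi)q_{l'}-\sum_{l'\ge l}\Pi q_{l'}.$$
This decays geometrically by Lemma 1.

Put $F_l=\sum_{j\le D}\eta_t^jf_{j,l}(u_{t-l},s_{t-l})$. Then $F_0=\mathbb E[r_t\mid\mathcal F_t]$ and $F_l=O(\rho^l)$. By (12) and $\eta_{t-l-1}-\eta_t=O((l+1)/t)$,
$$\mathbb E[F_l\mid\mathcal F_{t-l-1}]=F_{l+1}+O\big((l+1)\rho^l/t\big).$$
Iterating proves the lemma. ∎

#### A.5.2 Part 1: Upper bound

The space $\mathcal P$ is invariant under translations of $u$. We may therefore analyze (3) in the basis $((u-u^*)/\sqrt{\eta_T})^\alpha(\eta/\eta_T)^j$. Let $\Phi_t$ and $\Phi_t^-$ be the vectors of basis functions at $(u_t,\eta_t)$ and $(u_{t-L},\eta_t)$. Sums over $t$ run over the $n_T$ integers in $(T/2,T]$. The constant $\beta>0$ may decrease between lines.

**Design.** The entries of $\Phi_t$ are $y_t^\alpha(t/T)^{-a(|\alpha|/2+j)}$, and $\Phi_t^--\Phi_t=O_*(L\sqrt{\eta_T})$. Let $\xi_t$ be negligible and $b$ fixed. Multiply the decomposition of $\eta_t\xi_t$ by the monotone weights $(t/T)^{-b}/\eta_t=O(T^a)$ and sum. This gives
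$$\Big\|\sum_t(t/T)^{-b}\xi_t\Big\|_{L^2}=O\big(T^a+T^{(1+a)/2}+T\epsilon_T\big)=O(T^{1-\beta}).$$
By Lemma 3, $\hat G=n_T^{-1}\sum_t\Phi_t^-\Phi_t^\top$ is thus within $O(T^{-\beta})$ of a fixed matrix $G$ in $L^2$. Here $G$ is the Gram matrix of the functions $y^\alpha\tau^{-a(|\alpha|/2+j)}$, for independent $y\sim\gamma$ and $\tau$ uniform on $(1/2,1)$. These functions are linearly independent, so $G$ is invertible.

**Residuals.** Let $m^\circ\in\mathcal P$ consist of the terms of weight at most $D$ in the Taylor expansion of $\sum_j\eta^jm_j(u)$ at $(u^*,0)$. Since $a(D+1)>1$, Lemma 2 gives
$$Y_t-m^\circ(u_t,\eta_t)=r_t+O_*(T^{-1/2-\beta}).$$
By Lemma 6, $\sum_t\Phi_t^-r_t=\Xi_T+O_*(1)$, where
$$\Xi_T=\sum_{l=0}^L\sum_t\Phi_t^-\big(\mathbb E[r_t\mid\mathcal F_{t+1-l}]-\mathbb E[r_t\mid\mathcal F_{t-l}]\big).$$
The instrument $\Phi_t^-$ is $\mathcal F_{t-L}$-measurable. So for each $l$, the inner sum is a sum of martingale differences of size $O_*(\rho^l+1/T)$. Hence $\|\Xi_T\|_{L^2}=O(\sqrt T)$.

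The event $\|\hat G-G\|\le T^{-\beta/2}$ has probability $1-O(T^{-\beta})$. On it, for large $T$, the coefficient vector of $\hat m_T-m^\circ$ equals

$$G^{-1}\Xi_T/n_T+\big(\text{a remainder of }L^2\text{ norm }O(T^{-1/2-\beta/2})\big). \tag{13}$$

In particular, it is $O_P(T^{-1/2})$. The same argument applies to each coordinate of $\hat h_T$.

**The case $k<1/a$.** By (13), the polynomial $y\mapsto\eta_T^{-1/2}\hat h_T(u^*+\sqrt{\eta_T}\,y,0)$ converges coefficientwise in probability to $Jy$. Its constant term is $O_P((T\eta_T)^{-1/2})$. Since $J$ is invertible, with probability tending to one it has exactly one zero in any fixed ball about the origin. That zero is $O_P((T\eta_T)^{-1/2})$. As $y_T=O_P(1)$, it is the zero nearest to $y_T$ with probability tending to one. Thus $\hat u_T-u^*=O_P(T^{-1/2})$.

Now (13) gives $\partial_u^\alpha(\hat m_T-m^\circ)(\hat u_T,0)=O_P((T\eta_T^k)^{-1/2})$. Also, $\partial_u^\alpha m^\circ(\hat u_T,0)-\partial^\alpha m(u^*)=O_P(T^{-1/2})$. The claim follows because $T\eta_T^k\asymp\sum_{t\le T}\eta_t^k$.

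**The case $k=1/a$.** Here $\eta_T^{-k/2}\asymp\sqrt T$. With probability tending to one, (13) holds at all the times $2^b$ with $B/2<b\le B$. The error in block $b$ is then a fixed linear function of $2^{-b/2}\Xi_{2^b}$, plus a remainder of $L^2$ norm $O(2^{-b\beta/2})$.

The variable $\Xi_T$ is $\mathcal F_{T+1}$-measurable and has mean zero given $\mathcal F_{T/2-L}$. So for large $B$, the variables $\Xi_{2^b}$ and $\Xi_{2^{b'}}$ are uncorrelated whenever $|b-b'|\ge2$. The average error is therefore $O_P(B^{-1/2})$, and $B\asymp\sum_{t\le T}\eta_t^k$.

#### A.5.3 Part 2: Lower bound

Use the consumer from (10) with $\varepsilon=\varepsilon_0R_T$. By (9), a small fixed $\varepsilon_0$ makes the divergence between the laws of the full state sequences at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By (10), the two targets differ by a fixed positive multiple of $R_T$. Le Cam's two-point argument gives the claim, with $c_0$ equal to half that multiple. ∎
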